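# Temporal difference learning at the optimal rate when only the value function is smooth

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study discounted Markov decision problems whose state-action pairs lie in a cube of dimension $d$. Values are normalized to $[0,1]$, and $H$ denotes the effective horizon. The optimal action-value function $Q^*$ is assumed to belong to a known Hölder ball of order $s\ge1$. No regularity is required of the transitions or of the rewards.

Kernel methods with nonnegative weights are stable, but they cannot exploit more than two derivatives. Approximations of higher order amplify errors and may make the Bellman iteration diverge. To our knowledge, the optimal rates obtained for $s>1$ have therefore required in addition that the Bellman operator preserve smoothness.

We remove this requirement by applying the kernels to the difference between the value function and a polynomial reference. Along a single trajectory of given length $n\ge H^{d+3}$, without simulator, mixing or coverage, a model-free temporal difference algorithm has regret of order $n^{(s+d)/(2s+d)}$, up to logarithms and a power of $H$. The exponent of $n$ is optimal. From independent transitions drawn with a density bounded below on the cube, of the order of $H^{d+1}\varepsilon^{-2-d/s}$ samples suffice, up to a logarithm, to estimate $Q^*$ uniformly within $\varepsilon$. For $H\ge2$ and small $\varepsilon$ this is optimal in both $\varepsilon$ and $H$. The constants depend on $d$, on the Hölder ball and on the density bound. We give applications to analytic value functions, to finite horizon control and to Bermudan options.

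Keywords: TD Learning, Kernel Approximation, Hölder Regularity, Regret, Minimax Rates

## 1. Introduction

Dynamic programming on a continuous space requires generalizing from finitely many transitions, and regularity is what makes this possible. In regression its benefit is known exactly. A function of $d$ variables with $s$ derivatives is estimated within $\varepsilon$ from about $\varepsilon^{-2-d/s}$ observations [Stone, 1982]. It is natural to ask whether the regularity of a value function brings the same benefit.

This question goes back at least to [Barty et al., 2005]. Their temporal difference algorithm spreads each observed error with a kernel of shrinking width. Their stated purpose is to rely on the regularity of the value function alone, rather than on a prescribed basis. They prove convergence, without a rate, under an $L^2$ contraction property and a condition on the successive Bellman residuals. Control is taken up in [Barty et al., 2006]. The difficulty is that the functions being regressed are Bellman images of the iterates. These may be rough even when the solution is a polynomial.

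Later work has mostly avoided this difficulty in one of two ways. The first uses averages with nonnegative weights, which preserve the contraction in supremum norm [Gordon, 1995], [Ormoneit and Sen, 2002], [Shah and Xie, 2018], [Wang, 2026]. When $Q^*$ is Lipschitz, this gives the optimal regret exponent $(d+1)/(d+2)$ in episodic problems, with no assumption on the dynamics [Song and Sun, 2019], [Sinclair et al., 2019]. Such averages are however accurate to second order at best.

The second way is to assume that the Bellman operator preserves or creates smoothness. Under such assumptions, [Maran et al., 2024a] obtain the regression rate with a simulator, and [Maran et al., 2024b] obtain sublinear regret, with a larger exponent than ours. For Sobolev kernel models, a different class with different exponents, the minimax regret is determined in [Hu and Simchi-Levi, 2026].

Much less is known when only $Q^*$ is constrained. The tournament of [Xie and Jiang, 2021] applies to any function class. It requires bounded transition densities and enumerates the class, and on a Hölder ball its bound is of order $\varepsilon^{-4-d/s}$. Exponential lower bounds hold for general linear classes [Weisz et al., 2021], [Zanette, 2021].

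We prove that the smoothness of $Q^*$ is sufficient at every order $s\ge1$, provided that the Hölder ball is known. Let $\alpha$ be the discount factor and $H=1/(1-\alpha)$.

- **One trajectory.** The learner chooses its own actions, which may be continuous, during a given number $n\ge H^{d+3}$ of steps. Its regret, the sum of the suboptimality gaps of these actions, is of order $n^{(s+d)/(2s+d)}$ up to logarithms and a power of $H$ (Corollary 3.7). This exponent cannot be improved, even when actions do not affect the state (Proposition 3.8). We do not determine the best power of $H$ in this setting.
- **Independent transitions.** If the sampling density is bounded below on the cube, of the order of $H^{d+1}\varepsilon^{-2-d/s}$ samples give uniform accuracy $\varepsilon$, up to a logarithm (Theorem 2.8). For $\alpha\ge1/2$ and small $\varepsilon$, both exponents are optimal (Theorem 2.9).

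Both algorithms rest on one observation. A piecewise constant approximation is stable, but it needs blocks on which the approximated function varies by at most $\varepsilon/H$. Suppose that we subtract from $Q^*$ a local polynomial that is accurate to order $\varepsilon$. Then about $H^d$ blocks suffice in each cell of side $\varepsilon^{1/s}$. The polynomial only has to predict differences inside a block, so its errors enter with a factor $1/H$ and the discount absorbs them. Along a trajectory, the visited points may fail to determine the polynomial. We then draw the blocks in the geometry of what is currently known about it, and count them by real algebraic geometry.

Several ingredients are borrowed. Correcting a stable scheme of low order by one of high order is the principle of defect correction [Stetter, 1978]. The stepsizes and the optimistic analysis come from [Jin et al., 2018], and were applied to aggregated states in [Dong et al., 2019]. Upper and lower value estimates are used in [Dann et al., 2019], and determinant doubling in [Abbasi-Yadkori et al., 2011]. The role of the variance in the dependence on $H$ was identified in [Azar et al., 2013].

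Section 2 treats independent transitions, where the construction is simplest. Section 3 contains the main result, on learning along one trajectory. Section 4 gives applications, including option pricing.

## 2. Learning with corrected kernels

Let the state space $S\subset I_S\times[0,1]^{d_S}$ and the action space $A\subset I_A\times[0,1]^{d_A}$ be nonempty Borel sets. The finite sets $I_S$ and $I_A$ hold the discrete coordinates, such as a date. Put $d=d_S+d_A\ge1$ and $m=|I_S||I_A|$. Then $Z=S\times A$ is a subset of the disjoint union $\Xi$ of $m$ copies of $[0,1]^d$. The introduction described the case $m=1$.

Fix $\alpha\in[0,1)$ and $H=1/(1-\alpha)$. A transition from $z\in Z$ is a random element $(Y,R,\Gamma,O)$, drawn from an unknown probability kernel $\Pi(z,\cdot)$. It consists of a next state $Y\in S$, a discount $\Gamma\in[0,\alpha]$, a reward $R\in[0,1-\Gamma]$ and a stopping payoff $O\in[0,1]$. It defines the map
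$$T(v)=\max(O,\;R+\Gamma v),\qquad v\in\mathbb R,$$
which is nondecreasing, is $\alpha$-Lipschitz and sends $[0,1]$ into itself. The Bellman equation is
$$Q^*(z)=\mathbb E\left[T(V^*(Y))\mid z\right],\qquad V^*(x)=\sup_{a\in A}Q^*(x,a).\tag{2.1}$$
By contraction it has at most one bounded solution. Ordinary discounted control corresponds to $\Gamma=\alpha$ and $O=0$, which we call the *standard case*. The other cases are used in Section 4.

Let $s\ge1$ and $r=\lceil s\rceil-1$. The ball $\mathcal H(s,L)$ consists of the functions on $\Xi$ such that, on each cube:

- the partial derivatives of order at most $r$ are continuous and bounded by $L$;
- those of order $r$ are $(s-r)$-Hölder with constant $L$ for the distance $|\cdot|_\infty$.

**Assumption 2.1.** Equation (2.1) has a solution $Q^*:Z\to[0,1]$ which is the restriction of a function of $\mathcal H(s,L)$. The numbers $s\ge1$ and $L\ge1$ are known.

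In particular $Q^*$ is $dL$-Lipschitz on each cube. We call a finite set $A_0\subset A$ a *$\kappa$-net* if $\max_{a\in A_0}Q^*(x,a)\ge V^*(x)-\kappa$ for all $x$. A grid provides one with at most $m\lceil dL/\kappa\rceil^d$ points. If $A$ is finite, one can take $A_0=A$.

**Remark 2.2 (Rough Bellman images).** Let $S=A=[0,1]$, $Y=a$ and $R=(1-\alpha)(1-(x-a)^2)$, in the standard case. Then $Q^*=1-(1-\alpha)(x-a)^2$ is a polynomial. However, the Bellman operator maps the polynomial $\frac12+(x-\frac12)(a-\frac12)$ to $R+\frac\alpha2(1+|a-\frac12|)$, which is not differentiable.

For $1/h\in\mathbb N$, we partition $\Xi$ into cubes of side $h$, called *cells*. A point $z$ has rescaled coordinates $u=u(z)\in[0,1]^d$ in its cell. Let $\phi(z)\in\mathbb R^D$ be the vector of the $D=\binom{r+d}{d}$ monomials in $u$ of degree at most $r$. We write $|\cdot|$ for the Euclidean norm and $\operatorname{clip}$ for the projection onto $[0,1]$.

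**Lemma 2.3.** *Under Assumption 2.1, on each cell one has $Q^*=\theta\cdot\phi+\rho$ with*
$$|\theta|\le\Lambda,\qquad|\rho(z)|\le b,\qquad|\rho(z)-\rho(z')|\le b\,|u(z)-u(z')|_\infty,\tag{2.2}$$
*where $\Lambda=L\sqrt D$ and $b=d^rLh^s$.*

**Proof :** Take the Taylor polynomial in $u$ at $u=0$. Its coefficients are bounded by $L$. If $r=0$, then $s=1$ and the claim is the Lipschitz property. If $r\ge1$, the derivatives in $u$ of order $r$ of the remainder $\rho$ are bounded by $Lh^s$, and those of lower order vanish at $0$. Integrating along segments, we find that the derivatives of order $i$ are bounded by $d^{r-i}Lh^s$. The cases $i=0$ and $i=1$ give (2.2). □

In the rest of this section $Z=\Xi$. We observe $n$ independent points $Z_i$, each with a transition $(Y_i,T_i)$. Divide each cell into $M^d$ equal cubes, called *blocks*. In every block keep the first $N_0$ sample points. For a block $F$ and a function $f$, let $\bar f_F$ be the mean of $f$ over the points kept in $F$.

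Given one number $y_F$ for each block, let $P_y$ be, on each cell, the polynomial of degree at most $r$ that minimizes $\sum_F(y_F-\bar P_F)^2$ over the blocks of that cell. We define the *corrected kernel* $K$ by
$$Ky(z)=y_F+P_y(z)-\overline{(P_y)}_F,\qquad z\in F.\tag{2.3}$$

**Algorithm 2.4 (Iteration with corrected kernels).** Step $-1$: if some block has fewer than $N_0$ points, declare failure. Otherwise set $Q_0=1/2$.

Step $j\ge0$:

- For each block $F$, let $y^j_F$ be the mean of $T_i\big(\max_{a\in A_0}Q_j(Y_i,a)\big)$ over the points kept in $F$.
- Set $Q_{j+1}=\operatorname{clip}(Ky^j)$.

All norms on the polynomials of degree at most $r$ are equivalent. Hence there is $c_1=c_1(r,d)\ge2$ such that their Lipschitz constant for $|\cdot|_\infty$ on $[0,1]^d$ satisfies $\operatorname{Lip}(P)\le\frac{c_1}2\|P\|_{L^2}$.

**Lemma 2.5.** *Let $M\ge c_1$. Then $K$ is well defined and linear. For all $y$ and all $z\in F$,*
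$$|Ky(z)-y_F|\le\frac{c_1}M\max_{F'}|y_{F'}|,\tag{2.4}$$
$$|Ky(z)-Q^*(z)|\le|y_F-\bar Q^*_F|+\frac{c_1}M\Big(\max_{F'}|y_{F'}-\bar Q^*_{F'}|+2b\Big).\tag{2.5}$$

**Proof :** Work in one cell, in the coordinates $u$, and put $\|y\|^2=M^{-d}\sum_Fy_F^2$. On a block $F$, a polynomial $P$ differs from $\bar P_F$ by at most $\operatorname{Lip}(P)/M\le\frac12\|P\|_{L^2}$. Therefore $\|P\|_{L^2}\le2\|\bar P\|$.

It follows that $P_y$ is unique and linear in $y$, and that $K\bar P=P$. Moreover $\overline{P_y}$ is an orthogonal projection of $y$, so $\operatorname{Lip}(P_y)\le c_1\|y\|$. This gives (2.4).

Now let $e=y-\bar Q^*$. Since $K$ reproduces polynomials, $Ky-Q^*=Ke+(K\bar\rho-\rho)$. By (2.4) and (2.2), $|K\bar\rho(z)-\rho(z)|\le(c_1+1)b/M$. Applying (2.4) to $e$ gives (2.5). □

**Remark 2.6 (Signs of the weights).** An average with nonnegative weights on $N$ nodes cannot be accurate beyond second order. Indeed, some point $z$ is at a distance of order $N^{-1/d}$ from all the nodes, and there the polynomial $|\cdot-z|^2$ is missed by an amount of order at least $N^{-2/d}$. The kernel (2.3) has weights of both signs, but by (2.4) their absolute values sum to at most $1+c_1/M$. This is less than $1/\alpha$ when $M$ is a large enough multiple of $H$.

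The next lemma will give the exact power of $H$. For $\lambda\in(0,1/2]$, put $g_\pm(v)=v\pm\lambda(2-v^2)$. Both functions are nondecreasing and 2-Lipschitz on $[0,1]$.

**Lemma 2.7.** *For every transition and every $v\in[0,1]$,*
$$T(g_+(v))\le g_+(T(v))-\frac\lambda H,\qquad T(g_-(v))\ge g_-(T(v))+\frac\lambda H.$$

**Proof :** Let $w=R+\Gamma v$. Since $0\le w\le\Gamma v+(1-\Gamma)$, convexity gives $w^2\le\Gamma v^2+1-\Gamma$. Hence $\Gamma(2-v^2)\le2-w^2-1/H$, and
$$R+\Gamma g_+(v)\le g_+(w)-\lambda/H,\qquad R+\Gamma g_-(v)\ge g_-(w)+\lambda/H.$$
Also $g_-(O)+\lambda/H\le O\le g_+(O)-\lambda/H$, because $2-O^2\ge1$. Take maxima and use the monotonicity of $g_\pm$. □

**Theorem 2.8.** *Let $\varepsilon\in(0,1/2]$ and $\delta\in(0,1)$. Suppose that:*

*(i) Assumption 2.1 holds and $Z=\Xi$;*

*(ii) the observations are i.i.d., and $Z_i$ has a Lebesgue density at least $\pi_0/m>0$ on each cube;*

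*(iii) $A_0$ is an $\varepsilon/(16H)$-net, and*
$$\frac1h=\big\lceil(d^rL/\varepsilon)^{1/s}\big\rceil,\qquad M=\lceil8H(4c_1+2dL)\rceil,\qquad N_0=\lceil28H\ell/\varepsilon^2\rceil,$$
*where $N=m(M/h)^d$ is the number of blocks and $\ell=\log(4N/\delta)$.*

*If $n\ge2NN_0/\pi_0$, then with probability at least $1-\delta$ the algorithm does not fail and $\|Q_j-Q^*\|_\infty\le2\varepsilon$ for all $j\ge4H\log(1/\varepsilon)$. The required sample size is at most*
$$C(s,d,L)\,\frac m{\pi_0}\,H^{d+1}\,\varepsilon^{-2-d/s}\,\log\frac{mH}{\varepsilon\delta}.$$

**Proof :** By Chernoff's inequality, a given block receives fewer than $N_0$ points with probability at most $e^{-N_0/4}\le e^{-\ell}$.

Condition on the $Z_i$, and fix a block $F$ with enough points. Let $w_i=T_i(V^*(Y_i))$ for the points kept in $F$. These variables are independent, lie in $[0,1]$ and have means $Q^*(Z_i)$. Let $v$ be their average variance, and denote averages over $F$ by a bar. Note that $\operatorname{Var}(w_i^2)\le4\operatorname{Var}(w_i)$. By Bernstein's inequality, outside an event of probability $3e^{-\ell}$,
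$$|\bar w-\bar Q^*_F|\le\sqrt{\frac{2v\ell}{N_0}}+\frac\ell{N_0}\le\frac{\varepsilon v}2+\frac{2\ell}{\varepsilon N_0},$$
$$\overline{w^2}-\overline{(Q^*)^2}_F\ge v-\sqrt{\frac{8v\ell}{N_0}}-\frac\ell{N_0}\ge\frac v2-\frac{5\ell}{N_0}.$$
For $\lambda\ge\varepsilon$ we have $2\ell/(\varepsilon N_0)+5\lambda\ell/N_0\le7\lambda\ell/(\varepsilon^2N_0)\le\lambda/(4H)$. So with probability at least $1-\delta$, all blocks have enough points and satisfy
$$|\bar w-\bar Q^*_F|\le\lambda\Big(\overline{w^2}-\overline{(Q^*)^2}_F\Big)+\frac\lambda{4H}\qquad\text{for all }\lambda\in[\varepsilon,1/2].\tag{2.6}$$

On this event we prove by induction that
$$|Q_j-Q^*|\le\lambda_j\big(2-(Q^*)^2\big),\qquad\lambda_j=\max\Big(\varepsilon,\tfrac12\big(1-\tfrac1{4H}\big)^j\Big).\tag{2.7}$$
This is clear for $j=0$. Assume it for $j$, and take $\lambda=\lambda_j$. Then $g_-(Q^*)\le Q_j\le g_+(Q^*)$, so
$$g_-(V^*)-\frac\lambda{8H}\le\max_{a\in A_0}Q_j(\cdot,a)\le g_+(V^*).$$
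Lemma 2.7 gives $|y_F^j-\bar w|\le\lambda(2-\overline{w^2})-7\lambda/(8H)$. Adding (2.6), we obtain
$$|y^j_F-\bar Q_F^*|\le\lambda\Big(2-\overline{(Q^*)^2}_F\Big)-\frac{5\lambda}{8H}\le2\lambda.$$
The function $(Q^*)^2$ varies by at most $2dL/M$ on a block, and $b\le\varepsilon\le\lambda$. Hence (2.5) and the choice of $M$ yield
$$|Ky^j(z)-Q^*(z)|\le\lambda\big(2-Q^*(z)^2\big)-\frac{5\lambda}{8H}+\frac{(4c_1+2dL)\lambda}M\le\lambda\Big(1-\frac1{4H}\Big)\big(2-Q^*(z)^2\big).$$
Clipping does not increase the error, so (2.7) holds for $j+1$. Finally, $\lambda_j=\varepsilon$ when $j\ge4H\log(1/\varepsilon)$. □

We now show that neither exponent can be lowered. The construction combines two known devices. As in [Zanette, 2021], the dynamics hide a perturbation by climbing it at the rate $1/\alpha$. As in [Azar et al., 2013], the remaining information is carried by a transition whose probability is of order $1/H$.

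**Theorem 2.9.** *There are $c,\varepsilon_0>0$, depending only on $s$ and $d$, with the following property. Consider the standard case with a single action, $S=[0,1]^d$, $\alpha\ge1/2$ and i.i.d. uniform $Z_i$. Let $\varepsilon\le\varepsilon_0$ and $n\le cH^{d+1}\varepsilon^{-2-d/s}$. Then every estimator of $Q^*(0)$ errs by more than $\varepsilon$ with probability at least $1/4$, for some chain with $Q^*\in\mathcal H(s,1)$.*

**Proof :** Put $t(x)=(x_1+\dots+x_d)/h$, and define
$$J_0(x)=\frac12+\frac{x_1}8,\qquad e(x)=3\varepsilon\,(1-t(x))_+^{r+1},\qquad J_1=J_0+e.$$
Take $h=C_0\varepsilon^{1/s}$, with $C_0=C_0(s,d)$ large enough that $e\in\mathcal H(s,1/4)$ whenever $h\le1$. Take $\varepsilon_0\le1/240$ small enough that $h\le1/8$. Then $J_0,J_1\in\mathcal H(s,1)$.

We construct two chains with value functions $J_0$ and $J_1$. They coincide outside the set $B=\{x:e(x)>\alpha e(0)\}$. On $B$ we have $t<1/H$, so $B$ has volume at most $(h/H)^d$.

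Let $x\notin B$. If $e(x)=0$, put $x'=x$. Otherwise let $x'$ be the point of the segment $[0,x]$ where $e(x')=e(x)/\alpha$. In the latter case $1-t(x)\ge\alpha(1-t(x'))$, so in both cases $0\le x_1-x_1'\le h/H$. Both chains move from $x$ to $x'$ with reward
$$J_0(x)-\alpha J_0(x')=\frac{J_0(x)}H+\frac{\alpha(x_1-x_1')}8\in[0,1/H].$$
Since $e(x)=\alpha e(x')$, both $J_0$ and $J_1$ satisfy (2.1) at $x$.

Let $x\in B$, and put $x^\circ=(1,0,\dots,0)$. The reward is $31/(64H)$. Chain $i$ moves to $x^\circ$ with probability
$$p_i=\frac{J_i(x)-\alpha J_i(0)-31/(64H)}{\alpha\,(J_i(x^\circ)-J_i(0))},$$
and to $0$ otherwise. This makes $J_i$ satisfy (2.1) at $x$.

For $i=0$ the numerator lies in $[\frac1{64H},\frac1{32H}]$ and the denominator is $\alpha/8$. Thus $0<p_0\le1/(2H)\le1/4$. For $i=1$ the numerator increases by an amount in $(0,3\varepsilon/H]$, and the denominator is multiplied by $1-24\varepsilon$. Thus $1\le p_1/p_0\le1+240\varepsilon\le2$.

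The Kullback–Leibler divergence between the two transitions from $x$ is at most $(p_1-p_0)^2/(p_0(1-p_0))\le(240\varepsilon)^2/H$. The divergence between the two samples is therefore at most $n(h/H)^d(240\varepsilon)^2/H$, which is below $1/2$ for small $c$. By Pinsker's inequality, their total variation distance is at most $1/2$. Since $J_1(0)-J_0(0)=3\varepsilon$, the result follows. □

## 3. Single trajectory analysis

The learner now starts from an arbitrary state $X_1$ and acts for $n\ge2$ steps. At step $k$ it chooses $A_k$. It then observes a transition $(X_{k+1},T_k)$ whose conditional law, given the past, is that of a transition from $Z_k=(X_k,A_k)$. The set $Z$ is again any product $S\times A\subset\Xi$. The *regret* is
$$\sum_{k=1}^n\Delta_k,\qquad\Delta_k=V^*(X_k)-Q^*(Z_k).$$
In the standard case, telescoping (2.1) shows that the expected loss of value from step $k$ onwards is $\sum_{j\ge0}\alpha^j\,\mathbb E\Delta_{k+j}$. An average gap of $\varepsilon/H$ thus corresponds to a loss of value of about $\varepsilon$. Section 4.2 relates this quantity to the usual episodic regret.

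We shall use regularity only through the following property.

**Assumption 3.1.** Equation (2.1) has a solution $Q^*$ with values in $[0,1]$. We know $h$, $r$, $\Lambda>0$ and $b>0$ such that $Q^*=\theta\cdot\phi+\rho$ with (2.2) on each of the $N_h$ cells that meet $Z$. We also know a $1/n$-net $A_0$.

Given $\delta\in(0,1)$, we now set
$$M=\lceil4H\rceil,\qquad\eta=\frac1M,\qquad\ell=\log\frac{2n^2}\delta,\qquad\gamma_t=\frac{M+1}{M+t},\qquad\beta_t=\sqrt{\frac{M\ell}t},$$
$$J=D\log_2\Big(1+\frac{n\Lambda^2}{b^2}\Big),\qquad\frac1\tau=\big\lceil2M\sqrt{1+J}\,\big\rceil.$$

Each cell holds a list of *records* $(Z_j,\mu_j,\sigma_j)$, initially empty. A record is *correct* if $|\theta\cdot\phi(Z_j)-\mu_j|\le\sigma_j$. With sums taken over the records of the cell, define
$$\Sigma=\Lambda^{-2}I+\sum_j\sigma_j^{-2}\phi(Z_j)\phi(Z_j)^\top,\qquad\hat\theta=\Sigma^{-1}\sum_j\sigma_j^{-2}\mu_j\,\phi(Z_j),$$
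and, for $z$ in the cell,
$$P(z)=\hat\theta\cdot\phi(z),\qquad v(z)=\Sigma^{-1/2}\phi(z),\qquad\sigma(z)=|v(z)|.$$
Thus $P$ is the reference polynomial, and $\sigma(z)$ measures its uncertainty at $z$.

Two points of a cell belong to the same *block* if they give the same values to all the quantities
$$\lfloor u_i/\tau\rfloor\quad(i\le d),\qquad\operatorname{sign}v_i,\qquad\Big\lfloor\log_{1+\tau}\big(1+\sqrt D\,|v_i|/b\big)\Big\rfloor\quad(i\le D).\tag{3.1}$$
In other words, $u$ is rounded with absolute precision $\tau$, and $v$ with relative precision $\tau$.

Each block carries a counter $t$ and two offsets $c^+$ and $c^-$, all initially zero. On a block with $t=0$, put $Q^-=0$ and $Q^+=1$. On the other blocks, put
$$Q^\pm(z)=\operatorname{clip}\big(P(z)+c^\pm\pm\beta_t\big).$$

**Algorithm 3.2 (Temporal differences on the residual).** Step $k=1,\dots,n$:

- *Act.* Choose $A_k\in A_0$ maximizing $Q^+(X_k,\cdot)$. Let $G_k$ be the block of $Z_k$, and store
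$$q_k^\pm=Q^\pm(Z_k),\quad W_k=q_k^+-q_k^-,\quad P_k=P(Z_k),\quad\sigma_k=\sigma(Z_k),\quad o_k=\eta(\sigma_k+b)+\frac1n.$$
- *Update.* If $k\ge2$ and $G_{k-1}$ has not been discarded, increase its counter by one. With $t$ the new value, replace its offsets by
$$c^\pm\leftarrow c^\pm+\gamma_t\Big(T_{k-1}(q_k^\pm)-(P_{k-1}+c^\pm)\pm o_{k-1}\Big).\tag{3.2}$$
- *Restart.* If $W_k/2+b\le\sigma_k$, add the record $\big(Z_k,\frac12(q_k^++q_k^-),\sigma_k\big)$ to the cell of $Z_k$. Discard all the blocks of this cell and replace them by the new blocks given by (3.1).

Blocks created at different restarts are regarded as distinct. By induction and the monotonicity of the $T_k$, we always have $c^+\ge c^-$ and $W_k\in[0,1]$.

**Remark 3.3 (Kernel form and cost).** Equation (3.2) adds to the function $P+c^\pm$ a temporal difference, shifted by $\pm o_{k-1}$ and multiplied by the indicator of $G_{k-1}$. This is the recursion of [Barty et al., 2005], with a kernel learned from the data. Only visited blocks need to be stored, and past transitions are never reused. A step requires $|A_0|$ evaluations of $Q^+$. Each costs $O(D^2+d)$ operations and one dictionary look-up. A restart factors one $D\times D$ matrix.

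We first show that the blocks are few, and then that they are fine enough. We use the following form of the theorem of [Warren, 1968], given in [Goldberg and Jerrum, 1995]. If $p\ge d$, then $p$ real polynomials in $d$ variables, of degree at most $k\ge1$, realize at most $(8ekp/d)^d$ sign vectors in $\{-1,0,1\}^p$.

**Lemma 3.4.** *In every run, each cell receives at most $J$ records. The total number of blocks ever created is at most*
$$N=N_h\,(1+J)\Big(\frac{8e(r+1)p}d\Big)^d,\qquad p=\frac d\tau+2D+\frac{4D}\tau\log\Big(1+\frac{D\Lambda}b\Big).\tag{3.3}$$

**Proof :** A record added at step $k$ has $\sigma_k^2=\phi(Z_k)^\top\Sigma^{-1}\phi(Z_k)$, so it doubles $\det\Sigma$. It also has $\sigma_k\ge b$. Since $|\phi|^2\le D$, after $j\le n$ records we have
$$2^j\Lambda^{-2D}=\det\Sigma\le(\operatorname{tr}\Sigma/D)^D\le(\Lambda^{-2}+n/b^2)^D.$$
Hence $j\le J$.

Fix $\Sigma$. The coordinates $v_i$ are polynomials in $u$ of degree at most $r$, bounded by $\Lambda\sqrt D$. The quantities (3.1) are determined by the signs of the polynomials
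$$u_i-j\tau\quad(1\le j\le1/\tau),\qquad v_i\pm\frac b{\sqrt D}\big((1+\tau)^j-1\big)\quad\big(0\le j\le\log_{1+\tau}(1+D\Lambda/b)\big).$$
Since $\log(1+\tau)\ge\tau/2$, their number lies between $d$ and $p$. Apply Warren's bound, and sum over the cells and over their at most $1+J$ partitions. □

**Lemma 3.5.** *Suppose that the records of a cell are correct, and put $f=Q^*-P$. If $z,z'\in Z$ lie in the same block of this cell, then*
$$|f(z)-f(z')|\le\eta\,(\sigma(z)+b).$$

**Proof :** The vector $\hat\theta$ minimizes the nonnegative quadratic function
$$\Phi(\vartheta)=\Lambda^{-2}|\vartheta|^2+\sum_j\sigma_j^{-2}\big(\vartheta\cdot\phi(Z_j)-\mu_j\big)^2.$$
Therefore $|\Sigma^{1/2}(\theta-\hat\theta)|^2=\Phi(\theta)-\Phi(\hat\theta)\le1+J$.

By (3.1), $|v_i(z)-v_i(z')|\le\tau(|v_i(z)|+b/\sqrt D)$ for each $i$. Hence $|v(z)-v(z')|\le\tau(\sigma(z)+b)$. We also have $|\rho(z)-\rho(z')|\le\tau b$. Since $f=\Sigma^{1/2}(\theta-\hat\theta)\cdot v+\rho$,
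$$|f(z)-f(z')|\le\tau\sqrt{1+J}\,(\sigma(z)+b)+\tau b\le\eta\,(\sigma(z)+b).\qquad□$$

We can now state the main result.

**Theorem 3.6.** *Suppose that Assumption 3.1 holds. Let $E=\sqrt{M\ell Nn}$, with $N$ given by (3.3). With probability at least $1-\delta$, Algorithm 3.2 satisfies $Q^-\le Q^*\le Q^+$ on $Z$ at the start of every step, and*
$$\sum_{k=1}^nW_k\le18HE+2bn,\qquad\sum_{k=1}^n\Delta_k\le16E+\frac{2bn}H.\tag{3.4}$$

**Proof :** For $1\le i\le t$, put $\gamma_t^i=\gamma_i\prod_{j=i+1}^t(1-\gamma_j)$. Since $\gamma_1=1$, these weights sum to one over $i$. By [Jin et al., 2018, Lemma 4.1],
$$\sum_{i=1}^t(\gamma_t^i)^2\le\frac{2M}t,\qquad\sum_{t\ge i}\gamma_t^i=1+\eta.\tag{3.5}$$
Consider a block that has not been discarded and has counter $t\ge1$. Let $k_1<\dots<k_t$ be its first $t$ visits. By (3.2),
$$c^\pm=\sum_{i=1}^t\gamma_t^i\Big(T_{k_i}(q^\pm_{k_i+1})-P_{k_i}\pm o_{k_i}\Big).\tag{3.6}$$

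*Step 1: the noise.* Let $\xi_k=T_k(V^*(X_{k+1}))-Q^*(Z_k)$. Given everything that precedes the $k$-th transition, $\xi_k$ has mean zero and lies in an interval of length one.

Fix $j,t\le n$. Let $j=k_1<k_2<\cdots$ be the steps, from $j$ to $n$, at which the block $G_j$ is visited. Form the sum $\sum_{i\le t}\gamma_t^i\xi_{k_i}$, omitting the visits that do not occur. The coefficient of each $\xi_k$ is known before the $k$-th transition, and the squares of the coefficients sum to at most $2M/t$. By the Azuma–Hoeffding inequality,
$$\Big|\sum_{i\le t}\gamma_t^i\,\xi_{k_i}\Big|\le\beta_t\tag{3.7}$$
except with probability $2e^{-\ell}$. From now on we assume (3.7) for all $j$ and $t$. This event has probability at least $1-\delta$.

*Step 2: the brackets are valid.* We show by induction that, at the start of each step, all records are correct and $Q^-\le Q^*\le Q^+$. This holds at step 1. Suppose that it holds up to step $k$. Then for $j\le k$,
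$$q_j^-\le Q^*(Z_j)\le q_j^+,\qquad q_j^-\le V^*(X_j)\le q_j^++1/n.\tag{3.8}$$
A record added at step $k$ is correct, because its midpoint is within $W_k/2+b\le\sigma_k$ of $\theta\cdot\phi(Z_k)$.

At the start of step $k+1$, let $z$ lie in a block with counter $t\ge1$. The functions $P$ and $\sigma$ of its cell have not changed since this block was created. Each index $j=k_i$ in (3.6) satisfies $j+1\le k$. By (3.8) and Lemma 3.5,
$$T_j(q_{j+1}^+)-P_j+o_j\ge f(Z_j)+\xi_j+\eta(\sigma_j+b)\ge f(z)+\xi_j.$$
In the same way, $T_j(q^-_{j+1})-P_j-o_j\le f(z)+\xi_j$. Averaging and using (3.7), we get $c^--\beta_t\le f(z)\le c^++\beta_t$. Hence $Q^-(z)\le Q^*(z)\le Q^+(z)$. On blocks with $t=0$ there is nothing to prove.

*Step 3: two recursions.* Let $t_k$ be the counter of $G_k$ at the start of step $k$. For a sequence $(x_j)$, write
$$\langle x_j\rangle_k=\sum_{i\le t_k}\gamma^i_{t_k}\,x_{k_i},$$
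where the $k_i$ are the visits of $G_k$. This sum is zero if $t_k=0$.

No restart occurred at these visits, since $G_k$ has not been discarded. So for $j=k_i$ we have $\sigma_j<W_j/2+b$, and
$$2o_j\le\eta W_j+4\eta b+2/n.\tag{3.9}$$
This is the purpose of the restart rule. Up to a term of order $\eta b$, the cost of merging the points of a block is only a fraction $\eta$ of the current width.

Put $\zeta_k=1$ if $t_k=0$, and $\zeta_k=2\beta_{t_k}+4\eta b+2/n$ otherwise. Subtracting the two identities (3.6) and using (3.9), we obtain
$$W_k\le\langle\alpha W_{j+1}+\eta W_j\rangle_k+\zeta_k.\tag{3.10}$$

Next put $a_k=(q_k^+-V^*(X_k))_+\in[0,1]$. For $j=k_i$, Lemma 3.5 gives
$$T_j(q^+_{j+1})-P_j+o_j\le f(Z_j)+\xi_j+\alpha a_{j+1}+o_j\le f(Z_k)+\xi_j+\alpha a_{j+1}+2o_j.$$
If $t_k\ge1$, then $P_k+c^++\beta_{t_k}\ge0$ by Step 2, so this number is at least $q_k^+$. Also $\Delta_k+a_k\le q_k^+-Q^*(Z_k)+1/n$ by (3.8). Using (3.7) and (3.9), we obtain
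$$\Delta_k+a_k\le\langle\alpha a_{j+1}+\eta W_j\rangle_k+\zeta_k+1/n.\tag{3.11}$$
This also holds when $t_k=0$.

*Step 4: summation.* If $M\ell N>n$, then $E>n$ and (3.4) is trivial. We may therefore assume $M\ell N\le n$, so that $M\ell N\le E$.

Updates are delayed by one step. Hence, at the $\nu$-th visit of a block, its counter is $\nu-1$ or $\nu-2$. Since $\gamma_t^i$ decreases in $t\ge i$, the total weight that the $i$-th visit receives in all later averages is at most $\gamma_i+\sum_{t\ge i}\gamma_t^i=\gamma_i+1+\eta$. Moreover $\sum_{i\le n}\gamma_i\le(M+1)\log(1+n/M)\le2M\ell$. For any $x_1,\dots,x_{n-1}\in[0,1]$ it follows that
$$\sum_{k\le n}\langle x_j\rangle_k\le(1+\eta)\sum_{j<n}x_j+2M\ell N\le(1+\eta)\sum_{j<n}x_j+2E.\tag{3.12}$$

A block visited $n_G\ge1$ times has at most two visits with $t_k=0$. Its other visits contribute at most $1+2\sqrt{n_G}\le3\sqrt{n_G}$ to $\sum_kt_k^{-1/2}$. By the Cauchy–Schwarz inequality,
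$$\sum_k\zeta_k\le2N+6E+4\eta bn+2\le7E+bn/H.\tag{3.13}$$

We have $\alpha+\eta\le1$ and $(1+\eta)(\alpha+\eta)\le\alpha+2\eta\le1-1/(2H)$. Summing (3.10) with the help of (3.12) and (3.13) gives
$$\sum_kW_k\le\Big(1-\frac1{2H}\Big)\sum_kW_k+9E+\frac{bn}H,$$
which is the first bound in (3.4).

We sum (3.11) in the same way. Since $(1+\eta)\alpha\le1$, the terms in $a$ on the right are absorbed by those on the left. Since $(1+\eta)\eta\le5/(16H)$, we are left with
$$\sum_k\Delta_k\le\frac5{16H}(18HE+2bn)+9E+\frac{bn}H+1\le16E+\frac{2bn}H.\qquad□$$

**Corollary 3.7.** *Suppose that Assumption 2.1 holds and that $n\ge mH^{d+3}$. Put*
$$\varepsilon_n=\Big(\frac{mH^{d+3}}n\Big)^{s/(2s+d)}.$$
*Run Algorithm 3.2 with $1/h=\lceil\varepsilon_n^{-1/s}\rceil$, with $\Lambda$ and $b$ as in Lemma 2.3, and with a $1/n$-net. There is $C=C(s,d,L)$ such that, with probability at least $1-\delta$, each interval $[q_k^-,q_k^+]$ contains $Q^*(Z_k)$ and*
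$$\frac1n\sum_{k=1}^nW_k\le C\,\varepsilon_n\,\ell^{\,d+1},\qquad\sum_{k=1}^n\Delta_k\le\frac CH\,\big(mH^{d+3}\big)^{\frac s{2s+d}}\;n^{\frac{s+d}{2s+d}}\;\ell^{\,d+1}.$$

**Proof :** We have $2^{-s}n^{-1/2}\le b\le C\varepsilon_n$. Hence $J\le C\ell$, $1/\tau\le CH\ell^{1/2}$ and $p\le CH\ell^{3/2}$. Since $N_h\le mh^{-d}$, this gives $N\le CmH^d\varepsilon_n^{-d/s}\ell^{1+3d/2}$. The definition of $\varepsilon_n$ reads $mH^{d+1}\varepsilon_n^{-d/s}=n\varepsilon_n^2/H^2$. Therefore $E\le C(n\varepsilon_n/H)\,\ell^{1+3d/4}$, and (3.4) gives the result. □

The exponent of $n$ is optimal. The proof is the classical bandit argument of [Auer et al., 2002], which we include for completeness.

**Proposition 3.8.** *Let $S=[0,1]^{d_S}$, and let $A=\{1,\dots,m\}\times[0,1]^{d_A}$ have at least two points. There is $c'=c'(s,d)>0$ such that, for all $n\ge n_1(s,d,\alpha)$, every learner has expected regret at least*
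$$c'\,H^{-\frac{2s}{2s+d}}\;n^{\frac{s+d}{2s+d}}$$
*on some standard problem with $Q^*\in\mathcal H(s,1)$.*

**Proof :** Take $1/h=\lceil(H^2n)^{1/(2s+d)}\rceil$ and $\kappa=cHh^s$, with $c\le1/8$. For large $n$ we have $h\le1/2$, $\kappa\le1/4$ and $nh^{d_S}\ge1$. Partition $S$ and $A$ into cubes of side $h$. The number of action cubes is $N_A=mh^{-d_A}\ge2$.

The state runs cyclically through the centres $x$ of the state cubes, and all other states lead to the first centre. Each centre is thus visited $n_x\le2nh^{d_S}$ times. For each $x$, draw an action centre $a_x$ uniformly and independently. The reward is $1/H$ times a Bernoulli variable of mean
$$\mu(z)=\frac12+\kappa\sum_x\chi\Big(\frac{z-(x,a_x)}h\Big).$$
Here $\chi$ is smooth and supported in $(-\frac12,\frac12)^d$, with $0\le\chi\le\chi(0)=1$, and each bump is placed on the cube that contains its centre. Then $Q^*=\mu/H+\alpha(\frac12+\kappa)$, which lies in $\mathcal H(s,1)$ if $c=c(s,d)$ is small enough.

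Fix $x$ and the bumps of the other states. Let $n_{x,a}$ count the plays at $x$ in the cube of $a$. Let $\mathbb P_a$ be the law of the run when $a_x=a$, and $\mathbb P_0$ its law when the bump at $x$ is removed. The divergence of $\mathbb P_0$ with respect to $\mathbb P_a$ is at most $4\kappa^2\,\mathbb E_0n_{x,a}$. By the inequalities of Pinsker and Jensen,
$$\frac1{N_A}\sum_a\mathbb E_an_{x,a}\le n_x\Big(\frac1{N_A}+\kappa\sqrt{\frac{2n_x}{N_A}}\Big)\le n_x\Big(\frac12+2c\Big)\le\frac34n_x.$$
Every play at $x$ outside the cube of $a_x$ has gap $\kappa/H$. The regret, averaged over the draw of the $a_x$, is therefore at least $ch^sn/4$. □

**Remark 3.9 (Intrinsic dimension).** Only the cells that meet $Z$ are counted in (3.3). If $N_h=O(h^{-d_0})$ for a known $d_0$, then taking $h$ of order $n^{-1/(2s+d_0)}$ in Theorem 3.6 gives the regret exponent $(s+d_0)/(2s+d_0)$. The ambient dimension then affects only the constants, the logarithms and the power of $H$.

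## 4. Applications

We give two kinds of applications. The first concerns very smooth value functions. The second concerns problems with a finite horizon.

### 4.1. Infinite horizon problem with an analytic value function

**Corollary 4.1.** *Suppose that the solution $Q^*:Z\to[0,1]$ of (2.1) is the restriction of a smooth function $f$ on $\Xi$ with $|\partial^jf|\le L\,j!\,\varrho^{-|j|}$ for every multi-index $j$, where $L\ge1$ and $\varrho>0$ are known. Then, with the parameters given in the proof and with probability at least $1-\delta$, Algorithm 3.2 has regret at most*
$$C(d,L,\varrho)\,\sqrt{mH^{d+1}n}\;\ell^{\,C(d)}.$$

**Proof :** Take $1/h=\lceil2d/\varrho\rceil$ and $r=\lceil\log_2n\rceil$. On each cell $f$ is the sum of its Taylor series in $u$. The absolute values of the coefficients of degree $i$ sum to at most $L(dh/\varrho)^i\le L2^{-i}$, and a monomial of degree $i$ is $i$-Lipschitz. So (2.2) holds with
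$$\Lambda=2L,\qquad b=L\sum_{i>r}i2^{-i}=L(r+2)2^{-r}.$$
A $1/n$-net is available because $f$ is Lipschitz. We have $1\le bn\le C\ell$ and $D\le(r+1)^d$. Hence $N\le CmH^d\ell^{C(d)}$, and Theorem 3.6 applies. □

This covers the reproducing kernel Hilbert space of the Gaussian kernel $\exp(-|z-z'|^2/(2\varsigma^2))$. Differentiating the reproducing property gives
$$|\partial^jf|\le\|f\|\,\varsigma^{-|j|}\prod_i\sqrt{(2j_i-1)!!}\le\|f\|\,j!\,(\sqrt2/\varsigma)^{|j|}.$$
In fixed dimension, a known bound on the norm of $Q^*$ in this space is thus enough for a regret of order $\sqrt n$, up to logarithms.

### 4.2. Finite horizon control and option pricing

Consider $n_0$ episodes of $H\ge2$ stages, with rewards in $[0,1/H]$ and $m$ discrete labels at each stage. Let $Q_1,\dots,Q_H$ be the optimal action-value functions. The episodic regret is the sum, over the episodes, of the optimal value minus the reward collected.

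**Corollary 4.2.** *Suppose that each $Q_t$ is the restriction of a function of a known ball $\mathcal H(s,L)$, with $s,L\ge1$, and that $n_0\ge mH^{d+3}$. Then Algorithm 3.2, applied to the rescaled problem below, has expected episodic regret at most*
$$C(s,d,L)\,\big(mH^{d+3}\big)^{\frac s{2s+d}}\;n_0^{\frac{s+d}{2s+d}}\;(\log n_0)^{d+1}.$$

**Proof :** Include the stage in the state, which multiplies $m$ by $H$, and put $\alpha=1-1/H$. Multiply the reward of stage $t$ by $\alpha^{H-t}$. Take $O=0$. Take $\Gamma=\alpha$ within an episode, and $\Gamma=0$ on the transition that starts the next one.

Then $Q^*(t,\cdot)=\alpha^{H-t}Q_t$ solves (2.1) and satisfies Assumption 2.1. Since $\alpha^{H-1}\ge1/e$, the original gaps are at most $e\Delta_k$. The expected episodic regret is the expected sum of the original gaps. Apply Corollary 3.7 with $n=n_0H$ and $\delta=1/n$. □

Finally, consider a Bermudan option with dates $0,\dots,H$, where $H\ge2$. It is written on a Markov process $(X_t)$ with values in $[0,1]^d$. It has a measurable payoff $g$ with values in $[0,1]$, and a one-period discount $\alpha_0\le1$. The continuation values satisfy $Q_H=0$ and
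$$Q_t(x)=\alpha_0\,\mathbb E\big[\max\big(g(X_{t+1}),Q_{t+1}(X_{t+1})\big)\mid X_t=x\big].$$

Put $\alpha=1-1/H$. At date $t<H$, take $R=0$ and $O=\alpha_0\alpha^{H-1-t}g(X_{t+1})$. Take $\Gamma=\alpha_0\alpha$, except that $\Gamma=0$ when $t=H-1$. Then $Q^*(t,x)=\alpha^{H-1-t}Q_t(x)$ solves (2.1), with $m=H$.

Suppose that the $Q_t$ belong to a known ball $\mathcal H(s,L)$, and draw dates and states independently and uniformly. By Theorem 2.8, with probability at least $1-\delta$, all the continuation values are estimated uniformly within $\varepsilon\le1/2$ from
$$C(s,d,L)\,H^{d+2}\,\varepsilon^{-2-d/s}\,\log\frac H{\varepsilon\delta}$$
one-step transitions. Nothing is required of the regularity of the payoff or of the transition law.

## 5. Conclusion

The aim of [Barty et al., 2005] was to learn a value function by relying on its regularity and on no prescribed basis. We have shown that, for a known Hölder ball of any order $s\ge1$, the regularity of $Q^*$ alone gives the rates of regression and of bandits. This holds for control problems with arbitrary dynamics and for every discount factor. In fixed dimension, the cost of the horizon is polynomial.

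For independent transitions on a cube, this cost is $H^{d+1}$ up to a logarithm. The lower bound uses a corner of the cube, and other domains may behave differently. Along a trajectory, our upper and lower bounds differ by a power of $H$, and the best power remains open. Our constants also grow at least exponentially with the dimension, and the algorithms use the knowledge of $s$ and $L$.
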